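# A Nonlinear Rao–Blackwell Theorem for Evaluating Agents in Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An advantage sum uses a belief about the players to remove luck from the result of a game. A wrong belief causes no bias, but it can add variance. We ask whether some belief is safe no matter how the players behave. For every finite game and every estimator, we construct a belief whose advantage sum has the same mean and no larger expected loss, for all unknown dynamics and all convex losses at once. The belief is a form of the gambler's fallacy: it predicts that future play will offset past luck. The resulting estimator is unique and computable in time polynomial in the size of the game tree. When the unknown dynamics are unrestricted, it admits no further uniform improvement. In that setting the admissible unbiased estimators are exactly the advantage sums of beliefs, are the same for every strictly convex loss, and can be recognized in linear time. We apply the results to two-player poker and to off-policy evaluation with bounded rewards.

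## Introduction

Suppose two poker players are offered luck-adjusted results in place of their actual winnings. The adjustment is unbiased, so neither gains in expectation. Before agreeing, a cautious player would still want to know that it cannot make the game riskier.

Researchers who evaluate agents have the same concern. Zinkevich et al. (2006) proved that every unbiased estimator is the advantage sum of a value function, and that a correct belief about the players yields the minimum variance. For a badly mistaken belief, the remaining guarantee is unbiasedness.

Two lines of work bear on this problem. The first builds better corrections. MIVAT learns the value function (White & Bowling 2009), and AIVAT also exploits known player strategies (Burch et al. 2018). Neither promises to beat raw winnings. Kim and Sandholm (2026) point out how little constrains the choice of value function, and one of their learned functions raises the standard error on real poker data from 88 to 99 milli-big-blinds per hand. In reinforcement learning, even per-decision importance sampling (Precup, Sutton, & Singh 2000) can have higher variance than ordinary importance sampling. Liu, Bacon, and Brunskill (2020) show this, and obtain a guarantee under a correlation assumption on the environment.

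The second line is classical. Conditioning on a sufficient statistic never increases a convex loss (Blackwell 1947), but it does nothing in a game that always ends with a choice by an unknown player. Complete class theorems (Wald 1950) produce dominating procedures as limits of Bayes rules, but they are nonconstructive and treat one loss at a time.

This paper obtains the guarantee of the Rao–Blackwell theorem where conditioning has nothing to offer. We give an explicit operator that turns any estimator into an advantage sum that is never worse. We characterize the estimators it leaves unchanged, and show that no linear operator can in general do the same job. The nearest analogues we know are static: the comonotone improvement of risk allocations (Landsberger & Meilijson 1994), and the optimality of isotonic regression for all Bregman losses (Robertson, Wright, & Dykstra 1988).

## Example: A Four-Card Game

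Alice is dealt a card $X$, uniform on $\{-2,-1,1,2\}$. The play then produces $a\in\{-1,1\}$ by an unknown rule that may depend on $X$, and Alice wins $X+a$.

An evaluator who believes that $a$ is independent of $X$ subtracts the whole card and reports $a$. An evaluator who believes that Alice misplays good cards and rescues bad ones, so that $a=-\operatorname{sgn}X$, subtracts only $X-\operatorname{sgn}X$. The variances are as follows.

| True play | Money, $X+a$ | First belief, $a$ | Second belief, $\operatorname{sgn}X+a$ |
|---|---|---|---|
| $a=1$ | 5/2 | 0 | 1 |
| $a=\operatorname{sgn}X$ | 13/2 | 1 | 4 |
| $a=-\operatorname{sgn}X$ | 1/2 | 1 | 0 |

The first belief can double the variance of money. We will see that the second never loses to money.

In a longer game, it is unclear that a belief of the second kind exists. The predicted play depends on past luck, while past luck is measured by values that depend on the predicted play.

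## Formalism

We use the model of Zinkevich et al. (2006). The histories form a finite tree $H$ with root $\emptyset$ and leaves $O$, the **outcomes**. We write $he$ for $h$ followed by an available event $e$, and $h(t)$ for the first $t$ events of $h$.

At a **known** history $h\in K$, the next event has a given distribution $k(\cdot|h)$. We delete impossible events, so $k(e|h)>0$. The other nonterminal histories are **unknown** and form the set $U$. A **dynamics** $\sigma\in\Sigma_k$ agrees with $k$ on $K$ and is arbitrary on $U$. It has **full support** if every outcome has positive probability. A **belief** is also an element of $\Sigma_k$.

### Luck and Advantage Sums

An **estimator** is any function $f:O\to\mathbf R$. It is **null** if $\mathbf E_\sigma[f]=0$ for all $\sigma\in\Sigma_k$, and **unbiased** for a utility $u$ if $f-u$ is null.

Given $f$ and a belief $\rho$, set $V=f$ on $O$ and $V(h)=\sum_e\rho(e|h)V(he)$ elsewhere. This defines $V$ even at histories that $\rho$ never reaches. The accumulated **luck** and the **adjusted value** are

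$$L(h)=\sum_{t<|h|:\ h(t)\in K}\big(V(h(t+1))-V(h(t))\big),\qquad M(h)=V(h)-L(h).$$

Only known events change $L$, and only unknown events change $M$. Both are martingales under $\rho$. The **advantage sum** $f_\rho$ is the restriction of $M$ to $O$. It is linear in $f$ and continuous in $\rho$.

Call $\rho$ **compensating for $f$** if

$$L(h)\,\big(V(he)-V(h)\big)\ge0\qquad\text{for all }h\in U\text{ and all }e. \tag{1}$$

Such a belief predicts a worst continuation after good luck and a best continuation after bad luck.

### Comparing Estimators

For convex $\phi:\mathbf R\to\mathbf R$, let $\phi'$ be the right derivative and put

$$D_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y).$$

This is nonnegative. It is positive if $\phi$ is strictly convex and $x\ne y$. We say that $g$ **safely improves** $f$ if $g-f$ is null and

$$\mathbf E_\sigma[\phi(f)]\ \ge\ \mathbf E_\sigma[\phi(g)]+\mathbf E_\sigma[D_\phi(f,g)] \tag{2}$$

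for every $\sigma\in\Sigma_k$ and every convex $\phi$. For $\phi(x)=x^2$ this reads

$$\mathbf{Var}_\sigma[f]\ \ge\ \mathbf{Var}_\sigma[g]+\mathbf E_\sigma[(f-g)^2]. \tag{3}$$

Taking $\phi$ to be the distance to $[\min f,\max f]$ shows that $g$ stays in that interval. Taking exponentials shows that every Chernoff bound for independent copies of $f$ also holds for $g$.

Finally, $f$ is **$\phi$-admissible** if no $g$ with $g-f$ null has $\mathbf E_\sigma[\phi(g)]\le\mathbf E_\sigma[\phi(f)]$ for all $\sigma\in\Sigma_k$, with strict inequality for some $\sigma$.

## Theoretical Results

We first construct the safe improvement (Theorem 3). We then show that it cannot be improved further (Theorem 4 and Corollary 5) and that nonlinearity is needed (Theorem 6). Theorem 7 treats an evaluator who is willing to restrict the players' behavior.

### Construction of a Safe Belief

A **correction** is a function $C:H\to\mathbf R$ with $C(\emptyset)=0$, with $C(he)=C(h)$ for $h\in U$, and with $\sum_ek(e|h)C(he)=C(h)$ for $h\in K$. The luck of any belief is a correction. Our first lemma recasts Theorems 1–3 of Zinkevich et al. (2006), with a proof for completeness.

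**Lemma 1** *An estimator $z$ is null if and only if it is the restriction of a correction to $O$. In that case $z_\rho=0$ and $\mathbf E_\rho[zf_\rho]=0$ for every belief $\rho$ and estimator $f$.*

**Proof:** A correction is a martingale started at zero under every $\sigma$, so its restriction is null.

Conversely, let $z$ be null. Take dynamics that reach $h$ and alter them only in the subtree at $h$. The mean of $z$ does not change, so neither does its conditional mean given $h$. Call this conditional mean $C(h)$. It averages correctly at known histories, and choosing $e$ with certainty at $h\in U$ gives $C(he)=C(h)$. So $C$ is a correction.

For $z$ and any belief we have $V=L=C$, so $z_\rho=0$. Now let $M$ be the adjusted value of $f$ under $\rho$. At each history, one factor of $CM$ stays fixed and the other keeps its mean under $\rho$. Hence $\mathbf E_\rho[CM]=0$. ∎

In particular, if $f$ is unbiased for $u$, then $f_\rho=u_\rho$.

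**Lemma 2** *Let $C$ be a correction. Let $M:H\to\mathbf R$ satisfy $M+C=f$ on $O$, $M(he)=M(h)$ for $h\in K$, and*

$$C(h)\big(M(he)-M(h)\big)\ge0\qquad\text{for }h\in U.$$

*Then the restriction of $M$ to $O$ safely improves $f$.*

**Proof:** The difference $f-M=C$ is null. Consider the process $C\phi'(M)$, which starts at zero. At a known history, $M$ is fixed and $C$ keeps its mean. At an unknown history, the process cannot decrease whichever event occurs, because $C$ is fixed and $\phi'$ is nondecreasing. Therefore $\mathbf E_\sigma[C\phi'(M)]\ge0$ for every $\sigma\in\Sigma_k$. Now take expectations in the identity

$$\phi(f)=\phi(M)+C\phi'(M)+D_\phi(f,M).\qquad∎$$

The last step is a known route to convex ordering; see Guan, Huang, and Wang (2024). The task is to find one pair $(C,M)$ that works for all dynamics and leaves nothing to improve.

Let $\operatorname{clip}(x;a,b)$ be the point of $[a,b]$ nearest to $x$. Define functions $\psi_h:\mathbf R\to\mathbf R$ from the leaves upward:

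$$\psi_h(m)=\begin{cases}f(h)-m,&h\in O,\\[2pt] \sum_e k(e|h)\,\psi_{he}(m),&h\in K,\\[2pt] \operatorname{clip}\big(0;\ \min_e\psi_{he}(m),\ \max_e\psi_{he}(m)\big),&h\in U.\end{cases} \tag{4}$$

Informally, $m+\psi_h(m)$ is the value at $h$ when every decision steers the value toward the target $m$.

**Theorem 3** *Every estimator $f$ has a compensating belief. All compensating beliefs for $f$ give the same advantage sum, denoted $Rf$, and $Rf$ safely improves $f$.*

**Proof:** By induction, each $\psi_h$ is continuous, nonincreasing and piecewise linear, and lies between $\min f-m$ and $\max f-m$. It therefore takes every real value.

*Existence.* We build $C$ and $M$ from the root downward, maintaining

$$C(h)=\psi_h(M(h)). \tag{5}$$

Let $C(\emptyset)=0$ and let $M(\emptyset)$ be a zero of $\psi_\emptyset$. Suppose $c=C(h)$ and $m=M(h)$ have been defined.

If $h\in K$, put $M(he)=m$ and $C(he)=\psi_{he}(m)$. By (4), these values of $C$ average to $c$.

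If $h\in U$, put $C(he)=c$, and let $M(he)$ be the solution of $\psi_{he}(x)=c$ nearest to $m$. Then $M(he)-m$ has the same sign (positive, zero or negative) as $\psi_{he}(m)-c$. By (4), $c=\min_e\psi_{he}(m)$ if $c>0$, and $c=\max_e\psi_{he}(m)$ if $c<0$. Hence

$$c\,\big(M(he)-m\big)\ge0\quad\text{for all }e. \tag{6}$$

In every case $c$ lies between that minimum and that maximum, so $\min_eM(he)\le m\le\max_eM(he)$. Choose $\rho(\cdot|h)$ with $\sum_e\rho(e|h)M(he)=m$.

Now $M+C$ is a martingale under $\rho$, and by (5) it equals $f$ on $O$. It is therefore the value function $V$ of $\rho$. Its increments at known histories are those of $C$, and $C$ does not move elsewhere, so $L=C$. Thus (6) is (1).

*Uniqueness.* Let $\rho$ be any compensating belief. We show by backward induction that $L(h)=\psi_h(M(h))$. This is immediate at outcomes and at known histories. At $h\in U$, put $c=L(h)$ and $m=M(h)$. We know that $\psi_{he}(M(he))=c$ for all $e$, and that $m$ is an average of the $M(he)$.

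- If $c>0$, then (1) gives $M(he)\ge m$ for all $e$, with equality for some $e$. So $\min_e\psi_{he}(m)=c$, and $\psi_h(m)=c$.
- The case $c<0$ is symmetric.
- If $c=0$, some $M(he)$ is at least $m$ and some is at most $m$. So some $\psi_{he}(m)$ is nonnegative and some is nonpositive, and $\psi_h(m)=0$.

Suppose two compensating beliefs have the same luck at $h\in K$, with adjusted values $m$ and $m'$. The differences $\psi_{he}(m)-\psi_{he}(m')$ all have the same weak sign, and their $k$-average is zero. They all vanish, so the two beliefs have the same luck at each $he$. Luck starts at zero and does not move at unknown histories, so it agrees everywhere. Hence $f-L$ is the same for both beliefs.

*Safety.* Apply Lemma 2 with $C=L$. ∎

The theorem assumes nothing about $f$. If $f$ is unbiased only on part of $\Sigma_k$, then $Rf$ is unbiased on that same part. The theorem therefore applies to AIVAT, whose unbiasedness relies on players not seeing hidden cards.

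**Computation.** To evaluate $Rf$ at an observed outcome $o$, start with $c=0$. At each known history $h$ along $o$, with observed next event $e$, solve $\psi_h(m)=c$ and replace $c$ by $\psi_{he}(m)$. Return $f(o)-c$. By the uniqueness argument, the choice of solution does not matter.

One evaluation of $\psi_h$ takes $O(|H|)$ operations. An exact solution takes $O(|H|^2)$ by parametric search (Megiddo 1979). Run (4) with $m$ symbolic, and settle each comparison of two affine functions by evaluating $\psi_h$ where they cross. This either finds a solution or shows on which side all solutions lie. At the end one linear equation remains. So $Rf(o)$ takes $O(|o|\,|H|^2)$ arithmetic operations.

### Characterization of Admissible Estimators

Define two minimax values, both equal to $f$ on $O$. For $\alpha$, take the maximum over children at unknown histories and the minimum at known histories. For $\beta$, do the reverse. From $h$, the players can together force $f\ge\alpha(h)$, or force $f\le\beta(h)$, whatever chance does.

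**Theorem 4** *For any estimator $f$ and any strictly convex $\phi$, the following are equivalent:*

*(a) $f$ is $\phi$-admissible;*

*(b) $Rf=f$;*

*(c) $f=f_\rho$ for some belief $\rho$;*

*(d) $\beta(h)\le\alpha(h)$ for every $h\in H$;*

*(e) for every null $z\ne0$, some $\sigma\in\Sigma_k$ has $\mathbf E_\sigma[\phi(f+z)]>\mathbf E_\sigma[\phi(f)]$.*

**Proof:** (a)⇒(b). If $Rf\ne f$, then by (2) $Rf$ is never worse, and it is strictly better under every $\sigma$ of full support.

The implications (b)⇒(c) and (e)⇒(a) are immediate.

(c)⇒(d). The adjusted value $M$ equals $f$ on $O$ and is unchanged by known events. At unknown histories it lies between its smallest and largest values on the children. Backward induction gives $\beta\le M\le\alpha$.

(d)⇒(c). We choose $M(h)\in[\beta(h),\alpha(h)]$ from the root downward. At $h\in K$ this interval is contained in each child's interval, so put $M(he)=M(h)$. At $h\in U$, put $M(he)=\operatorname{clip}(M(h);\beta(he),\alpha(he))$. A child attaining $\beta(h)$ has $M(he)\le M(h)$, and one attaining $\alpha(h)$ has $M(he)\ge M(h)$. Choose $\rho(\cdot|h)$ to average the children to $M(h)$. Then $V=M$ and $L=0$.

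(d)⇒(e). Let $p=\phi'\circ f$. Nondecreasing functions commute with minima and maxima, so $p$ also satisfies (d). By the previous step, $p=p_\tau$ for some belief $\tau$. Since $O$ is finite and $\phi$ is strictly convex, there is $\eta>0$ with $D_\phi(f+z,f)\ge\eta|z|$ on $O$. Choose $\sigma$ of full support so close to $\tau$ that $\|p-p_\sigma\|_\infty<\eta$. Lemma 1 gives $\mathbf E_\sigma[zp_\sigma]=0$, so

$$\begin{aligned}\mathbf E_\sigma[\phi(f+z)-\phi(f)]&=\mathbf E_\sigma[z(p-p_\sigma)]+\mathbf E_\sigma[D_\phi(f+z,f)]\\&\ge\big(\eta-\|p-p_\sigma\|_\infty\big)\,\mathbf E_\sigma[|z|]>0.\qquad∎\end{aligned}$$

By Lemma 1, $(f_\rho)_\rho=f_\rho$, so $Rf$ is always admissible. For the same reason, the admissible unbiased estimators of $u$ are exactly the $u_\rho$.

This gives a constraint on value functions. Unless its advantage sum could have come from a belief, a value function can be strictly improved without any data about the players. Condition (d) detects this in one pass over the tree. It uses only the ordering of the values of $f$, and depends on neither the loss nor the positive chance probabilities.

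For variance, admissibility persists even when a competitor may pool the hands of a match. For $n$ independent hands with common dynamics, write $\bar f$ for the average of $f$.

**Corollary 5** *Let $f=f_\rho$. Let $G:O^n\to\mathbf R$ differ from $\bar f$ and have the same mean under every $\sigma\in\Sigma_k$. Then $\mathbf{Var}_\sigma[G]>\mathbf{Var}_\sigma[\bar f]$ for some $\sigma\in\Sigma_k$.*

**Proof:** Put $z=G-\bar f$. Let $\sigma$ have full support, and let $M$ be the adjusted value of $f$ under $\sigma$. For small $|t|$, the numbers

$$\Pr\nolimits_\sigma[h]\,\big(1+t(M(h)-M(\emptyset))\big)$$

are the history probabilities of a member of $\Sigma_k$, because $M$ is a $\sigma$-martingale that known events leave fixed. The mean of $z$ is zero along this family. Differentiating at $t=0$ gives $\mathbf E_\sigma[z\,\overline{f_\sigma}]=0$. With $\eta$ the smallest nonzero value of $|z|$,

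$$\mathbf{Var}_\sigma[G]-\mathbf{Var}_\sigma[\bar f]=\mathbf E_\sigma[z^2+2z\bar f]\ge\big(\eta-2\|f-f_\sigma\|_\infty\big)\mathbf E_\sigma[|z|].$$

This is positive when $\sigma$ is close enough to $\rho$. ∎

### The Need for Nonlinearity

Conditioning is linear in $f$, and so is the advantage sum of a fixed belief. In games like our example, no such rule can safely remove any variance.

**Theorem 6** *Suppose the last event of every outcome occurs at an unknown history with at least two available events. Let $A$ be a linear map on estimators with $\mathbf E_\sigma[Af]=\mathbf E_\sigma[f]$ and $\mathbf{Var}_\sigma[Af]\le\mathbf{Var}_\sigma[f]$ for all $f$ and all $\sigma\in\Sigma_k$. Then $A$ is the identity.*

**Proof:** We use a multiplication argument in the style of Bahadur (1957). Let $P$ be the outcome distribution of any dynamics of full support. Then $A$ is a contraction of $L^2(P)$, with adjoint $f\mapsto A^{\mathsf T}(Pf)/P$, where products and quotients are pointwise. A contraction of a Hilbert space has the same fixed vectors as its adjoint, so

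$$Af=f\iff A^{\mathsf T}(Pf)=Pf.$$

Preservation of means gives $A^{\mathsf T}P=P$, so $A$ fixes the constants. Applying the equivalence to two such distributions $P$ and $P'$ shows that if $A$ fixes $f$, it fixes $fP'/P$. So $A$ fixes every polynomial in these likelihood ratios.

The ratios separate outcomes. Indeed, raise the probability of the last event of $o$ and lower those of its alternatives. The ratio is then above one at $o$ and at most one elsewhere. Since $O$ is finite, every estimator is a polynomial in the ratios. ∎

### Beliefs with Error Bars

Protection against all dynamics can be costly, as the first row of our table shows. An evaluator may instead choose a nonempty compact convex set $B_h$ of plausible distributions at each $h\in U$. Let $B\subseteq\Sigma_k$ consist of the dynamics with $\sigma(\cdot|h)\in B_h$ for all $h\in U$. For variance, compensation still works.

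**Theorem 7** *For every $f$ there is $\rho\in B$ such that $g=f_\rho$ satisfies (3) for all $\sigma\in B$.*

**Proof:** Given $\rho\in B$, form $V$ and $L$. At each $h\in U$, take the minimizers of $L(h)\sum_eq(e)V(he)$ over $q\in B_h$. This defines a correspondence from $B$ to itself with nonempty convex values. Its graph is closed, since $V$ and $L$ are continuous in $\rho$. By Kakutani's theorem it has a fixed point $\rho$.

For this $\rho$, every $\sigma\in B$ and $h\in U$ satisfy

$$L(h)\Big(\sum_e\sigma(e|h)M(he)-M(h)\Big)\ge0.$$

Known events preserve the mean of $LM$, so $\mathbf E_\sigma[LM]\ge0$. Expanding $f^2=(M+L)^2$ gives (3). ∎

The difference $f_\rho-f$ remains null on all of $\Sigma_k$. When $B$ is a single point, we recover the minimum variance theorem of Zinkevich et al. (2006). When $B=\Sigma_k$, the fixed points are the compensating beliefs.

## Applications

### Poker

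Consider two-player hold'em with finitely many bet sizes. Both stacks exceed the big blind, and a player may fold at any turn. The evaluator sees all dealt cards and knows neither strategy. Call dynamics **legal** if each player acts only on their own cards and the public events.

The **all-in adjusted** result $u^*$ is the conditional mean of the winnings $u$ given the history through the last decision. It differs from $u$ only when cards are dealt after a called all-in.

**Theorem 8** *Suppose a per-hand estimator $g$ has $\mathbf E_\sigma[g]=\mathbf E_\sigma[u]$ and $\mathbf{Var}_\sigma[g]\le\mathbf{Var}_\sigma[u]$ for all legal $\sigma$. Then $g=u$ on every outcome that ends with a decision, and $\mathbf E_\sigma[\phi(u^*)]\le\mathbf E_\sigma[\phi(g)]$ for all $\sigma\in\Sigma_k$ and all convex $\phi$. In particular, $Ru=u^*$.*

**Proof:** We start from dynamics of zero variance, as in the admissibility arguments of Godambe and Joshi (1965). Let $o$ end in a fold, and let both players follow its betting regardless of the cards. Then $u$ is constant, so $g$ equals the same constant almost surely. Hence $g(o)=u(o)$.

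Next let $h$ end with a last decision that is not a fold. Both players act in its final betting round. Let each follow the betting of $h$, but fold at their own last turn unless their cards and the board match $h$. This is legal and reaches $h$ with positive probability. Every resulting outcome either extends $h$ or ends in a fold, so unbiasedness forces $\mathbf E[g-u\mid h]=0$.

Thus $u^*$ is the conditional mean of $g$ given the history through the last decision, and Jensen's inequality applies. Taking $g=Ru$ and using Theorem 4(e) gives $Ru=u^*$. ∎

So the familiar all-in adjustment is the best unbiased estimator that never loses to money. In limit play without all-ins, every unbiased per-hand estimator other than money loses to it against some legal pair of players. This includes the DIVAT estimator studied by Zinkevich et al. (2006). Its large gains necessarily depend on how the players behave, and Theorem 7 gives a way to turn assumptions about that behavior into a guarantee.

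### Off-Policy Evaluation

Now the agent is known and the environment is not. There are $T$ steps, finitely many states and actions, and rewards in a finite subset of $[0,1]$. Actions follow a known policy $\mu$. We evaluate a policy $\pi$ whose support lies within that of $\mu$. Put

$$w_t(a)=\frac{\pi(a|s_t)}{\mu(a|s_t)},\qquad W_t=\prod_{j\le t}w_j(a_j),\qquad S_t=\sum_{j\le t}r_j.$$

Ordinary importance sampling returns $W_TS_T$. It can be safely improved without searching the tree. Define

$$G_t(a,m)=\operatorname{clip}\big(m;\ W_{t-1}w_t(a)S_{t-1},\ W_{t-1}w_t(a)(S_{t-1}+T-t+1)\big).$$

Starting from $c_0=0$, let $m_t$ be the smallest solution of

$$\sum_a\mu(a|s_t)\,G_t(a,m)-m=c_{t-1},$$

and put $c_t=G_t(a_t,m_t)-m_t$. Such a solution exists because $G_t$ is bounded and continuous in $m$.

**Theorem 9** *The estimator $W_TS_T-c_T$ safely improves $W_TS_T$ over all such environments, including history-dependent ones.*

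**Proof:** In Lemma 2, let $C$ move from $c_{t-1}$ to $c_t$ when $a_t$ is drawn. The equation for $m_t$ makes $C$ a correction. Let $M=m_t$ just before and just after that draw, and $M=m_{T+1}:=W_TS_T-c_T$ at the outcome. At the root $C=0$, so $M$ may be chosen arbitrarily there. It remains to show that $c_t(m_{t+1}-m_t)\ge0$.

Let $I_t=[W_tS_{t-1},\ W_t(S_{t-1}+T-t+1)]$. By definition, $m_t+c_t$ is the point of $I_t$ nearest to $m_t$. We claim that $m_{t+1}+c_t$ also lies in $I_t$. For $t=T$ it equals $W_TS_T$. For $t<T$ it is the $\mu$-average of $G_{t+1}(a,m_{t+1})$. Since $w_{t+1}$ has $\mu$-average one, it lies in $[W_tS_t,\ W_t(S_t+T-t)]\subseteq I_t$.

If $c_t>0$, then $m_t+c_t$ is the left endpoint of $I_t$, so $m_{t+1}\ge m_t$. The case $c_t<0$ is symmetric. ∎

For instance, take $T=2$, with the policies agreeing at the first step and a first reward of 1. At the second step let $\mu=(0.5,0.5)$ and $\pi=(0.3,0.7)$, with rewards 1 and 0.

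| Estimator | First action | Second action | Variance |
|---|---|---|---|
| Ordinary importance sampling | 1.2 | 1.4 | 0.01 |
| Per-decision importance sampling | 1.6 | 1.0 | 0.09 |
| Theorem 9 | 1.3 | 1.3 | 0 |

The guarantee of Liu, Bacon, and Brunskill (2020) for the per-decision estimator concerns variance and needs a correlation assumption. Theorem 9 covers every convex loss and needs no such assumption.

## Conclusion

In a finite game, every estimator can be replaced by the advantage sum of a belief without increasing any convex loss under any dynamics. The belief need not be accurate. It need only predict that play will offset luck. With unrestricted unknown dynamics, the advantage sums of beliefs are exactly the unbiased estimators that cannot be uniformly improved.

Three limitations remain. The exact algorithm is polynomial in the size of the tree, which is too large for full hold'em, and we report no experiments. The result for error bars concerns only variance and comes without an efficient algorithm. Finally, the improvement in Theorem 3 holds on any subset of $\Sigma_k$, but the characterization in Theorem 4 refers to all of it. We leave open the corresponding characterization for several unknown players with private information.

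## References

Bahadur, R. R. 1957. On unbiased estimates of uniformly minimum variance. *Sankhyā* 18:211–224.

Blackwell, D. 1947. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics* 18:105–110.

Burch, N.; Schmid, M.; Moravčík, M.; Morrill, D.; and Bowling, M. 2018. AIVAT: A new variance reduction technique for agent evaluation in imperfect information games. In *AAAI*.

Godambe, V. P., and Joshi, V. M. 1965. Admissibility and Bayes estimation in sampling finite populations I. *Annals of Mathematical Statistics* 36:1707–1722.

Guan, Y.; Huang, M.; and Wang, R. 2024. A new characterization of second-order stochastic dominance. *Insurance: Mathematics and Economics*.

Kim, J., and Sandholm, T. 2026. Heuristic pathologies and further variance reduction via uncertainty propagation in the AIVAT family of techniques. arXiv:2605.14261.

Landsberger, M., and Meilijson, I. 1994. Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research* 52:97–106.

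Liu, Y.; Bacon, P.-L.; and Brunskill, E. 2020. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. In *ICML*.

Megiddo, N. 1979. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4:414–424.

Precup, D.; Sutton, R. S.; and Singh, S. 2000. Eligibility traces for off-policy policy evaluation. In *ICML*.

Robertson, T.; Wright, F. T.; and Dykstra, R. L. 1988. *Order Restricted Statistical Inference*. Wiley.

Wald, A. 1950. *Statistical Decision Functions*. Wiley.

White, M., and Bowling, M. 2009. Learning a value analysis tool for agent evaluation. In *IJCAI*.

Zinkevich, M.; Bowling, M.; Bard, N.; Kan, M.; and Billings, D. 2006. Optimal unbiased estimators for evaluating agent performance. In *AAAI*.
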